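# Event-Triggered Pinning Impulsive Control of Undirected Networks with Actuation Delays: Global Stability and the Worst-Case Order of the Delay Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undirected networks of globally Lipschitz systems in which $l$ pinned nodes receive event-triggered impulses, with gains in $(0,1]$, after a constant delay. Under the usual spectral condition on the unpinned nodes, we prove two criteria for global asymptotic stability. The first contains the local criterion of Astri, Saleem and Zhang. The second depends on the graph only through $l$ and an eigenvalue $\sigma$ of a Schur complement. For identity inner coupling, the largest delay that can be tolerated for all thresholds and all node dynamics with a given Lipschitz constant lies between $1/(300\,\sigma\log_2(2l))$ and $(\ln 2)/\sigma$. A family of networks shows that the logarithm cannot be removed. We also correct the earlier bound on inter-event times.

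## 1. Introduction

Pinning control stabilizes a network by acting on some of its nodes and letting the coupling carry the effect to the others. For continuous feedback on undirected networks, the basic criteria are classical. The unpinned nodes must satisfy a spectral condition, and the feedback gain must exceed the largest eigenvalue $\sigma$ of a Schur complement (see, e.g., [1, 2]).

Event-triggered impulsive control replaces continuous feedback by state jumps that are applied only when needed. Several pinning schemes of this kind rank the errors of all nodes to decide which ones to control [3, 4], and a recent one allows delays in the impulses [5]. Zhang [6] introduced a decentralized scheme in which the pinned set is fixed and each pinned node compares its own state with a decaying threshold.

In practice an impulse is executed some time after the event that requests it. Zhang and Braverman [7] studied such actuation delays for a single system. Astri, Saleem and Zhang [8] treated them for the scheme of [6], and theirs is, to our knowledge, the best available result for that scheme. It gives asymptotic stability for initial states that are small relative to the thresholds. Its admissible delay is at most inversely proportional to the coupling strength times the largest pinned degree, and it also decreases polynomially in the number $l$ of pinned nodes. No necessary condition is given.

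This paper determines the worst-case order of the admissible delay for the same controller. Throughout, the network is undirected, the node dynamics are globally Lipschitz, the gains lie in $(0,1]$, and the spectral condition holds.

- Theorem 1 gives two criteria for *global* asymptotic stability with arbitrary thresholds. The first is implied by the hypotheses of [8]. The second involves the graph only through $\sigma$ and $\log l$, and it never deteriorates when the coupling is strengthened. The theorem also replaces the inter-event bound of [8], which is incorrect as stated.
- Theorem 2 gives converses, in the form of unbounded solutions for linear node dynamics.
- For identity inner coupling, Corollary 1 combines these results. The delay margin, taken robustly over node dynamics and thresholds, equals $1/\sigma$ up to a factor $O(\log(2l))$ on every network. Its worst-case order is exactly $1/(\sigma\log(2l))$. For a common gain $d\to0$, it is asymptotic to $d/\sigma$.

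The main difficulty is that different nodes fire at different times, while strong coupling can move a state arbitrarily fast during one delay interval. We therefore avoid bounding velocities. Instead we combine an energy balance with the maximal inequality of Rota and Stein [9, 10] and the dyadic argument of Rademacher and Menshov [11, 12]. The dyadic argument costs a logarithm, and a hierarchical network shows that this cost is real.

Section 2 describes the model and the result of [8]. Section 3 contains the main results and their proofs. Section 4 evaluates the bounds on two examples, and Section 5 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, $\lambda_{\max}$ for the largest eigenvalue of a symmetric matrix, and $\mathbf 1$ for a vector of ones. Inequalities between symmetric matrices refer to quadratic forms. For $z\in\mathbb R^{Nn}$, $z_i\in\mathbb R^n$ is the component at node $i$. A hat and a check denote the maximum and minimum over pinned nodes, as in $\hat d$ and $\check d$.

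## 2. Preliminaries

Consider $N$ nodes, of which the first $l$ are pinned, where $1\le l<N$:

$$
\begin{aligned}
\dot x_i(t)&=f(t,x_i(t))+c\sum_{j=1}^N a_{ij}\Gamma x_j(t), && i\le N,\ \text{between impulses},\\
x_i(t_k^{(i)}+\tau)&=x_i\big((t_k^{(i)}+\tau)^-\big)-d_i\,x_i(t_k^{(i)}), && i\le l,\ k\ge1 .
\end{aligned}\tag{1}
$$

Here $c>0$, $d_i\in(0,1]$, $\tau>0$ is the actuation delay, and $\Gamma$ is symmetric positive definite. The matrix $A=(a_{ij})$ is symmetric, with nonnegative off-diagonal entries and zero row sums.

**Assumption 1.** The function $f$ is continuous, $f(t,0)=0$, and $\|f(t,x)-f(t,x')\|\le L\|x-x'\|$ for some $L>0$.

**Assumption 2.** There is $\gamma\ge0$ such that $x^Tf(t,x)\le\gamma\,x^T\Gamma x$ for all $t$ and $x$.

In [8] the one-sided condition is stated with a matrix $K\Gamma$ and is used in the form of Assumption 2 with $\gamma=\|K\|$. That form follows, for example, when $K$ commutes with $\Gamma$. After rescaling $c$ and $\gamma$, we assume $\|\Gamma\|=1$. The initial time is $0$.

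Let $V_i=\|x_i\|^2$ and $V=\sum_{i=1}^NV_i$. Given $\alpha_i,\beta>0$, the event times are

$$
t_1^{(i)}=\inf\{t\ge0:V_i(t)\ge\alpha_ie^{-\beta t}\},\qquad
t_{k+1}^{(i)}=\inf\{t\ge t_k^{(i)}+\tau:V_i(t)\ge\alpha_ie^{-\beta t}\}.\tag{2}
$$

As in [7], solutions are right continuous. Thus a node that is still at or above its threshold after an impulse is sampled again at once. The left-continuous convention of [8] gives the same events whenever each impulse brings its node strictly below the threshold, which is the only regime analyzed there. The events of each node are at least $\tau$ apart, so solutions exist, are unique, and are defined for all $t\ge0$.

Split $A$ into blocks $A_{11},A_{12},A_{21},A_{22}$, with $A_{11}\in\mathbb R^{l\times l}$. The spectral condition is
$$\Lambda:=\gamma I+cA_{22}<0 .$$

The result of [8] can be written as follows. Suppose $\delta:=-\lambda_{\max}(\Lambda\otimes\Gamma)-\beta/2>0$. Take $\kappa\ge1$ and $\mu\in(0,1)$, and put

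$$
\bar q=\sqrt2\,c\max_{i\le l}|a_{ii}|\sqrt{l+\frac{l^2c^2\|A_{12}\|^2}{\delta^2}},\qquad
\eta_2=2\kappa\hat\alpha(\gamma+\bar q),\qquad
\eta_3=\frac2\beta\sqrt{\frac{\kappa\hat\alpha}{\mu\check\alpha}}\,(L+\bar q).\tag{3}
$$

Theorem 1 of [8] asserts asymptotic stability when

$$
e^{\beta\tau}\le\frac{\kappa\check\alpha\beta+\eta_2}{\check\alpha\beta+\eta_2},\qquad
(\eta_3+1)(1-e^{-\beta\tau/2})\le d_i\le1,\tag{4}
$$

for initial states with $V_i(0)<\mu\alpha_i$ for $i\le l$ and $\sum_{i>l}V_i(0)\le\kappa\hat\alpha\,(lc\|A_{12}\|/\delta)^2$.

**Remark 1.** The same theorem asserts that inter-event times are at least
$$\tau+\frac1\beta\ln\frac{\alpha_i\beta+\eta_2}{\mu\alpha_i\beta+\eta_2}.$$
Its proof bounds $V_i$ at an event by $\mu$ times the threshold, although $V_i$ equals the threshold there.

The assertion fails in the following example. Take $N=2$, $l=n=1$, $f=0$, $\gamma=0$, $c=a_{12}=L=\alpha_1=\beta=1$, $\kappa=2$, $\mu=1/2$ and $x(0)=(1/2,1/2)$. With $d_1=(\eta_3+1)(1-e^{-\tau/2})$, all the hypotheses hold for small $\tau$. The first event occurs at $\ln4$, and $x_1\ge(1-d_1)/2$ until the second impulse. Hence the first inter-event time is at most $-2\ln(1-d_1)$. This tends to $0$ with $\tau$, whereas the asserted bound does not.

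## 3. Main Results

Let $g\in(0,1]$ be the smallest eigenvalue of $\Gamma$ and $\nu$ the number of its distinct eigenvalues. Put
$$\chi=\sqrt{\nu/g},\qquad b=\log_2(2l),\qquad \bar\alpha=\sum_{i\le l}\alpha_i,\qquad P=\operatorname{diag}(I_l,0).$$
For a rate $r\ge0$, let $\gamma_r=\gamma+r/(2g)$ and $\Lambda_r=\gamma_rI+cA_{22}$. When $\Lambda_r<0$, define

$$
\begin{gathered}
\delta_r=-g\lambda_{\max}(\Lambda_r),\qquad q_r=c\|A_{11}\|+\frac{c^2\|A_{12}\|^2}{\delta_r},\qquad
\theta_r=e^{r\tau/2}(1-\check d),\qquad \psi_r=\int_0^\tau e^{rs}ds,\\
\sigma_r=\lambda_{\max}\big(\gamma_rI+cA_{11}-c^2A_{12}\Lambda_r^{-1}A_{21}\big),\qquad \sigma=\sigma_0 .
\end{gathered}
$$

By the Schur complement lemma,
$$\sigma_r=\min\{s:\ \gamma_rI+cA\le sP\}.\tag{5}$$
Testing with $\mathbf 1$ gives $\sigma_r\ge\gamma_r$. Also, $\sigma_r$ cannot increase when $c$ or an edge weight increases.

Our two criteria are the following. Each includes the requirement $\Lambda_r<0$.

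$$
\theta_r<1\quad\text{and}\quad\psi_r\left(\frac{L+q_r}{1-\theta_r}+\frac{\gamma+q_r}{\sqrt2}\right)<1,\tag{$\mathrm A_r$}
$$

$$
\frac{\sigma_r\tau}{\check d}+51\,b\,\hat d\,e^{r\tau/2}+12\chi(L+\sigma_r)\,\tau\sqrt{\hat d/\check d}<1.\tag{$\mathrm B_r$}
$$

Each criterion remains true when $\tau$ or $r$ is decreased, and when $r$ is slightly increased.

We begin with three estimates for diffusion on a graph. Part (ii) is the Rota–Stein inequality, whose short proof we recall in order to fix the constant.

**Lemma 1.** *Let $H\ge0$ be a symmetric $N\times N$ matrix with nonpositive off-diagonal entries. Let $\mathcal H=H\otimes\Gamma$, $S(t)=e^{-t\mathcal H}$ and $z\in\mathbb R^{Nn}$.*

*(i) $\int_0^\infty\|\frac{d}{dt}S(t)z\|^2dt=\frac12z^T\mathcal Hz$.*

*(ii) $\sum_i\sup_{t\ge0}\|(S(t)z)_i\|^2\le4\|z\|^2$.*

*(iii) Let $u_1,\dots,u_p\in\mathbb R^{Nn}$, $p\le l$, each be supported at a single node, these nodes being distinct. Let $h_1\le\dots\le h_p$. Then*
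$$
\Big(\sum_i\sup_t\Big\|\sum_{j:\,h_j\le t}\big(S(t-h_j)u_j\big)_i\Big\|^2\Big)^{1/2}\le4b\Big(\sum_j\|u_j\|^2\Big)^{1/2}.
$$

*Proof.* Part (i) follows by diagonalizing $\mathcal H$.

For (ii), diagonalize $\Gamma$ and split $H$ into irreducible blocks. It then suffices to treat $n=1$, $\Gamma=1$ and $H$ irreducible. By the Perron–Frobenius theorem, $Hh=\lambda h$ for some $\lambda\ge0$ and a unit vector $h$ with positive entries. The kernel $p_t(i,j)=e^{\lambda t}(e^{-tH})_{ij}h_j/h_i$ is Markov and reversible for the distribution $(h_i^2)$. With $\phi(i)=z_i/h_i$, we have $|(e^{-tH}z)_i|\le h_i|p_t\phi(i)|$.

Let $(\mathsf X_t)$ be the stationary chain. Then $p_t\phi(\mathsf X_t)=\mathbb E[\phi(\mathsf X_0)\mid \mathsf X_s,\ s\ge t]$ is a reverse martingale, and $p_{2t}\phi(\mathsf X_0)=\mathbb E[p_t\phi(\mathsf X_t)\mid \mathsf X_0]$. The inequalities of Jensen and Doob give
$$\mathbb E\sup_t|p_{2t}\phi(\mathsf X_0)|^2\le4\,\mathbb E\,\phi(\mathsf X_0)^2=4\|z\|^2.$$

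For (iii), call a set $\{a2^k+1,\dots,(a+1)2^k\}$ a *dyadic block of level $k$*. For a dyadic block $B\subset\{1,\dots,p\}$, let $h_B=\max_{j\in B}h_j$ and $z_B=\sum_{j\in B}S(h_B-h_j)u_j$. The supports of the $u_j$ are distinct, so (ii) gives, for every $w$,
$$w^Tz_B=\sum_{j\in B}u_j^TS(h_B-h_j)w\le2\|w\|\Big(\sum_{j\in B}\|u_j\|^2\Big)^{1/2}.$$
Thus $\|z_B\|^2\le4\sum_{j\in B}\|u_j\|^2$.

The set $\{j:h_j\le t\}$ is a disjoint union of dyadic blocks, at most one from each level, and a block $B$ contributes $S(t-h_B)z_B$ to the sum. By (ii) again, each level contributes at most
$$\Big(\sum_B\sum_i\sup_{s\ge0}\|(S(s)z_B)_i\|^2\Big)^{1/2}\le4\Big(\sum_j\|u_j\|^2\Big)^{1/2}$$
to the left side of (iii). There are at most $b$ levels. ∎

The next two lemmas bound the state at an arbitrary time $T>0$. Put $y(t)=e^{rt/2}x(t)$, and let $\tilde y$ and $\bar y$ be its pinned and unpinned parts. Write $\|\cdot\|_2$ for the norm of $L^2[0,T]$.

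The index $e=(i,k)$ runs over the events with $t_e:=t_k^{(i)}\le T$. In a formula indexed by $e$, the letter $i$ denotes the node of $e$. Define

$$
\begin{gathered}
I_e=[t_e,t_e+\tau),\qquad \xi_e=y_i(t_e),\qquad \|\xi\|^2=\sum_e\|\xi_e\|^2,\qquad X=\|\tilde y\|_2,\\
J^2=V(0)+\bar\alpha\Big(\max_{0\le t\le T}e^{(r-\beta)t}+\int_0^Te^{(r-\beta)t}dt\Big).
\end{gathered}
$$

Outside its intervals $I_e$, a pinned node is below its threshold. Hence
$$X\le J+\Big(\sum_e\int_{I_e\cap[0,T]}\|y_i\|^2dt\Big)^{1/2}.\tag{6}$$
In Lemmas 2 and 3, constants implied by $O(\cdot)$ do not depend on $T$, $x(0)$, $\alpha_i$ or $\beta$, and they remain valid when $\tau$ is decreased.

**Lemma 2.** *Under Assumptions 1 and 2, $(\mathrm A_r)$ implies $\|y(T)\|=O(J)$.*

*Proof.* The unpinned nodes satisfy
$$\tfrac12\tfrac{d}{dt}\|\bar y\|^2\le-\delta_r\|\bar y\|^2+c\|A_{12}\|\,\|\bar y\|\,\|\tilde y\|.$$
Integration gives $\|\bar y\|_2\le c\|A_{12}\|X/\delta_r+O(J)$ and $\|\bar y(T)\|=O(X+J)$. Therefore the coupling terms $\zeta_i=c\sum_ja_{ij}\Gamma y_j$, $i\le l$, satisfy $\|\zeta\|_2\le q_rX+O(J)$.

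Suppose that an event $e$ occurs exactly $\tau$ after the preceding event $e'$ of its node. Then $x_i(t_e)=(1-d_i)x_i(t_{e'})+\int_{I_{e'}}\dot x_i\,dt$, so
$$\|\xi_e\|\le\theta_r\|\xi_{e'}\|+\Big(\psi_r\int_{I_{e'}}(L\|y_i\|+\|\zeta_i\|)^2dt\Big)^{1/2}.\tag{7}$$
Every other event has $t_e=0$ or $\|\xi_e\|^2=\alpha_ie^{(r-\beta)t_e}$. Since the events of a node are at least $\tau$ apart, these other events contribute $O(J^2)$ to $\psi_r\|\xi\|^2$. Minkowski's inequality now gives
$$(1-\theta_r)\sqrt{\psi_r}\,\|\xi\|\le\psi_r(L+q_r)X+O(J).$$

For $t\in I_e$, Assumption 2 gives
$$\|y_i(t)\|\le e^{r(t-t_e)/2}\|\xi_e\|+\int_{t_e}^te^{r(t-s)/2}\big(\gamma\|y_i\|+\|\zeta_i\|\big)ds.\tag{8}$$
The integral operator in (8) has Hilbert–Schmidt norm at most $\psi_r/\sqrt2$ on $L^2(I_e)$. By (6),
$$X\le\sqrt{\psi_r}\,\|\xi\|+\frac{\psi_r}{\sqrt2}(\gamma+q_r)X+O(J).$$
The last two bounds involving $X$, together with $(\mathrm A_r)$, yield $X=O(J)$. Iterating (7) gives $\max_e\|\xi_e\|=O(J)$. Finally, each pinned component of $y(T)$ is bounded either by (8) or by its threshold. ∎

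The second criterion needs a different argument, because $q_r$ grows with the coupling strength.

**Lemma 3.** *Under Assumptions 1 and 2, $(\mathrm B_r)$ implies $\|y(T)\|=O(J)$.*

*Proof.* **Step 1: energy balance.** By (5), Lemma 1 applies to $H=\sigma_rP-\gamma_rI-cA$. Between impulses,
$$\dot y=-\mathcal Hy+w,\qquad w_i=e^{rt/2}f(t,x_i)+\tfrac r2y_i+(\sigma_rP_{ii}-\gamma_r)\Gamma y_i .$$
The matrix $\frac r2I+(\sigma_rP_{ii}-\gamma_r)\Gamma$ has its spectrum in $[-\sigma_r,\sigma_r]$. With $\bar L=L+\sigma_r$, the assumptions therefore give
$$\|w_i\|\le\bar L\|y_i\|,\qquad y^Tw\le\sigma_r\|\tilde y\|^2.\tag{9}$$
At time $t_e+\tau$, the vector $y$ jumps by a vector $u_e$ that equals $-d_i'\xi_e$ at node $i$ and zero elsewhere. Here $d_i'=e^{r\tau/2}d_i$.

For $t>T$, redefine $y$ by setting $w=0$, executing the pending impulses, and allowing no new events. Put

$$
\begin{gathered}
\mathcal E(t)=y^T\mathcal Hy,\qquad E=\int_0^\infty\mathcal E\,dt<\infty,\qquad
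\omega_e=\sup_{t\in I_e}\|y_i(t)-y_i(t_e)\|,\qquad\Omega^2=\sum_e\omega_e^2,\\
Y^2=\sum_ed_i'\|\xi_e\|^2,\qquad Z=\sqrt{\hat d'}\,\Omega,\qquad U=Y+Z .
\end{gathered}
$$

The impulse of event $e$ changes $\frac12\|y\|^2$ by at most $-d_i'(1-d_i'/2)\|\xi_e\|^2+d_i'\|\xi_e\|\omega_e$. Note that $\hat d'<1$ by $(\mathrm B_r)$. Summing over $[0,T]$ and over $[0,\infty)$, and using (9), we get
$$\max\Big\{\tfrac12\|y(T)\|^2,\ E+\big(1-\tfrac12\hat d'\big)Y^2\Big\}\le\tfrac12V(0)+\sigma_rX^2+YZ.\tag{10}$$
Moreover, (6) gives
$$X\le J+\sqrt\tau\,(\|\xi\|+\Omega)\le J+\sqrt{\tau/\check d'}\;U.\tag{11}$$

**Step 2: oscillation during the delay intervals.** For a function $\phi$ on $(-\tau,\infty)$, write $[\phi]=(\tau^{-1}\int\phi(s)^2ds)^{1/2}$. Let
$$\Omega_0(s)^2=\sum_{t_e\in[s,s+\tau)}\omega_e^2 .$$
This sum contains at most one event per node, and $[\Omega_0]=\Omega$. With $s_+=\max\{s,0\}$ and $s_+\le t<s+2\tau$,
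$$y(t)=S(t-s_+)y(s_+)+\int_{s_+}^tS(t-t')w(t')\,dt'+\sum_{s<t_e+\tau\le t}S(t-t_e-\tau)u_e .$$
Define $\Omega_1(s),\Omega_2(s),\Omega_3(s)$ like $\Omega_0(s)$, with $y$ replaced by each of the three terms in turn. Then $\Omega_0\le\Omega_1+\Omega_2+\Omega_3$.

*First term.* For $s\ge0$, the Cauchy–Schwarz inequality and Lemma 1(i) give $\Omega_1(s)^2\le\tau\mathcal E(s)/2$. For $s<0$, Lemma 1(ii) gives $\Omega_1(s)\le4\|y(0)\|$. Hence
$$[\Omega_1]\le\sqrt{E/2}+4J.$$

*Second term.* Fix $t'\le T$ and let $\varrho=(\|y_j(t')\|)_{j\le N}$. The matrices $e^{-hH}$ have nonnegative entries. Splitting $w$ along the $\nu$ eigenspaces of $\Gamma$, whose eigenvalues are at most $1$, we obtain from (9)
$$\sup_{0\le h\le2\tau}\|(S(h)w(t'))_i\|\le\sqrt\nu\,\bar L\sup_{0\le h\le2\tau}(e^{-hH}\varrho)_i .$$
By Cauchy–Schwarz and the scalar case of Lemma 1(i),
$$\Big(\sum_{i\le l}\sup_{0\le h\le2\tau}(e^{-hH}\varrho)_i^2\Big)^{1/2}\le\|\tilde y(t')\|+\sqrt{\tau\varrho^TH\varrho}.$$
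Since $H_{ij}\le0$ for $i\ne j$, we have $\varrho^TH\varrho\le y^T(H\otimes I)y\le\mathcal E(t')/g$. An oscillation is at most twice a supremum, so
$$\Omega_2(s)\le2\chi\bar L\int_{[s,s+2\tau]\cap[0,T]}\big(\|\tilde y\|+\sqrt{\tau\mathcal E}\big)dt' .$$
With $\varepsilon_1=4\chi\bar L\tau$, Young's convolution inequality gives
$$[\Omega_2]\le\varepsilon_1\big(X/\sqrt\tau+\sqrt E\big).$$

*Third term.* Let $\upsilon(s)^2=\sum_{t_e+\tau\in(s,s+\tau]}\|u_e\|^2$. Each of the intervals $(s,s+\tau]$ and $(s+\tau,s+2\tau]$ contains at most one impulse per node. Lemma 1(iii) thus gives $\Omega_3(s)\le8b\,(\upsilon(s)+\upsilon(s+\tau))$. Since $[\upsilon]^2=\sum_e\|u_e\|^2\le\hat d'Y^2$,
$$[\Omega_3]\le16\,b\sqrt{\hat d'}\,Y.$$

**Step 3: closing the estimate.** Put $\varepsilon_2=\varepsilon_1\sqrt{\hat d/\check d}$. Condition $(\mathrm B_r)$ gives $\varepsilon_1<1/3$, so $1/\sqrt2+\varepsilon_1<1.05$. Step 2 and (11) yield
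$$Z\le1.05\sqrt{\hat d'E}+(\varepsilon_2+16b\hat d')U+O(J).$$
Using $3.15\,U\sqrt{\hat d'E}\le E+\frac52\hat d'U^2$, we obtain
$$3UZ\le E+\big(\tfrac52\hat d'+3\varepsilon_2+48b\hat d'\big)U^2+O(JU).$$
On the other hand, $Y^2-YZ\ge U^2-3UZ$, so (10) and (11) give
$$E+\Big(1-\frac{\hat d'}2-\frac{\sigma_r\tau}{\check d}\Big)U^2\le3UZ+O(JU+J^2).$$
Combining the two inequalities cancels $E$ and leaves
$$\Big(1-\frac{\sigma_r\tau}{\check d}-(48b+3)\hat d'-3\varepsilon_2\Big)U^2\le O(JU+J^2).$$
The coefficient is positive by $(\mathrm B_r)$, because $b\ge1$. Hence $U=O(J)$. The claim follows from (11) and (10). ∎

We can now prove the stability theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha_i,\beta>0$ be arbitrary.*

*(i) If $(\mathrm A_0)$ or $(\mathrm B_0)$ holds, then the origin of (1)–(2) is globally asymptotically stable. There are $r,C>0$ such that every solution satisfies*
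$$V(t)\le C\,(V(0)+\bar\alpha)\,e^{-rt},\qquad t\ge0.\tag{12}$$
*The constants do not depend on the $\alpha_i$, and they remain valid for all smaller delays.*

*(ii) If $(\mathrm A_\beta)$ or $(\mathrm B_\beta)$ holds, then (i) holds with $r=\beta$. Put $v_i=(L+\sqrt2c|a_{ii}|)\sqrt{C(V(0)+\bar\alpha)}$. All but finitely many inter-event times of node $i$ are at least $\max\{\tau,T_i\}$, where*
$$T_i=\frac2\beta\ln\frac{\beta\sqrt{\alpha_i}+2v_i}{(1-d_i)\beta\sqrt{\alpha_i}+2v_i}>0 .$$
*If $V_i(0)\le\alpha_i$, there are no exceptions.*

*(iii) The conditions $\delta>0$ and (4) of [8] imply $(\mathrm A_\beta)$.*

*Proof.* (i) The criterion also holds for some $r\in(0,\beta)$. For this $r$ we have $J^2\le V(0)+\bar\alpha(1+1/(\beta-r))$, so Lemma 2 or Lemma 3 gives (12).

For Lyapunov stability we argue as in [7, 8]. Given $\epsilon>0$, choose $T$ with $C(1+\bar\alpha)e^{-rT}<\epsilon$. Before the first impulse, $\dot V\le2\gamma V$. Suppose that $V(0)e^{2\gamma T}<\min\{1,\epsilon,\check\alpha e^{-\beta T}\}$. Then no event occurs in $[0,T]$, and $V<\epsilon$ there. For $t\ge T$, (12) gives $V<\epsilon$.

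(ii) The criterion holds for some $r>\beta$. Then $J^2\le V(0)+\bar\alpha(1+1/(r-\beta))e^{(r-\beta)T}$, which gives (12) with rate $\beta$. Consequently $\|\dot x_i(t)\|\le v_ie^{-\beta t/2}$ between impulses.

Fix $i$ and drop it from the event times. Let $p_k=e^{\beta t_k/2}\|x_i(t_k)\|\ge\sqrt{\alpha_i}$ and $h=t_{k+1}-t_k$. Node $i$ receives exactly one impulse in $(t_k,t_{k+1}]$, so
$$p_{k+1}\le F_h(p_k),\qquad F_h(p):=e^{\beta h/2}(1-d_i)\,p+\frac{2v_i}\beta\big(e^{\beta h/2}-1\big).$$
Moreover, $F_h(\sqrt{\alpha_i})<\sqrt{\alpha_i}$ exactly when $h<T_i$.

There is nothing to prove if $T_i\le\tau$, so assume $T_i>\tau$. Then $F_\tau$ has slope less than $1$, and $p-F_\tau(p)$ is bounded below by a positive constant for $p\ge\sqrt{\alpha_i}$. By (2), $p_{k+1}>\sqrt{\alpha_i}$ is possible only if $h=\tau$. Hence either the events stop or $p_k=\sqrt{\alpha_i}$ for some $k$.

Once $p_k=\sqrt{\alpha_i}$, we get $h\ge T_i>\tau$ and $p_{k+1}=\sqrt{\alpha_i}$, and the bound follows by induction. If $V_i(0)\le\alpha_i$, this applies from $k=1$.

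(iii) We have $\delta_\beta=\delta>0$. Comparison with the Frobenius norm gives $\|A_{11}\|^2+\|A_{12}\|^2\le2l\max_{i\le l}a_{ii}^2$, so $q_\beta\le\bar q$ by Cauchy–Schwarz.

Put $a=e^{\beta\tau/2}/\sqrt\kappa$. The first condition in (4) reads $e^{\beta\tau}\check\alpha+\eta_2\psi_\beta\le\kappa\check\alpha$, and therefore
$$a^2+2\psi_\beta(\gamma+\bar q)\le1.\tag{13}$$
The second condition gives $1-\theta_\beta\ge\eta_3(e^{\beta\tau/2}-1)>0$. Since $\psi_\beta<\frac2\beta e^{\beta\tau/2}(e^{\beta\tau/2}-1)$, we get $\psi_\beta(L+q_\beta)/(1-\theta_\beta)<a$. The left side of the main inequality in $(\mathrm A_\beta)$ is thus less than $a+(1-a^2)/2\le1$. ∎

For later comparison, note that the second condition in (4) forces $\tau\le2/(\beta\eta_3)$, and hence $\tau^2(L+\bar q)^2\le1/\kappa$. By (13), every delay admitted in [8] therefore satisfies
$$\tau^2(L+\bar q)^2+2\tau(\gamma+\bar q)\le1.\tag{14}$$

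Criterion $(\mathrm B_0)$ requires gains above $\sigma\tau$ and below a constant multiple of $1/\log(2l)$. We next show that neither restriction can be removed in general. For the second, we use a matrix that will describe one round of impulses in a hierarchical network.

Let $l=2^m$ and $N=l+1$. For $i,i'\le l$, let $j(i,i')$ be the least level of a dyadic block containing both indices. Let $R$ be the lower triangular matrix with $R_{ii'}=2^{-j(i,i')}$ for $i'\le i$. With $D=\operatorname{diag}(d_1,\dots,d_l)$ and $\rho\in\mathbb C$, put
$$\Phi(\rho)=\begin{bmatrix}\rho&-\frac\rho N\mathbf 1^TD\\ \mathbf 1&-RD\end{bmatrix},\qquad \phi_k=\Phi(\rho)^k\begin{bmatrix}\rho\\0\end{bmatrix}.$$

**Lemma 4.** *Let $d_1,\dots,d_l\in[0,1]$ have mean at least $20/m$. There is $\rho$ with $|1/\rho-1|<1/m$ such that:*

*(a) $\Phi(\rho)$ has an algebraically simple eigenvalue $z_*$ whose modulus exceeds both $1$ and the moduli of all other eigenvalues;*

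*(b) the last $l$ entries of every $\phi_k$, $k\ge1$, and of $\lim_kz_*^{-k}\phi_k$ are all nonzero.*

*Proof.* The hypothesis forces $m\ge20$. For $|z|>1$, put $v(z)=(zI+RD)^{-1}\mathbf 1$ and $Q(z)=1-\mathbf 1^TDv(z)/N$. Block elimination gives
$$\det(zI-\Phi)=(z-\rho Q(z))\prod_i(z+d_i),\qquad (zI-\Phi)^{-1}\phi_0=\frac{\rho}{z-\rho Q(z)}\begin{bmatrix}1\\v(z)\end{bmatrix}.\tag{15}$$

For a dyadic block $B$ of level $j$, let $R_B$ and $D_B$ be the corresponding principal submatrices, and put
$$G_B=1-2^{-j}\mathbf 1^TD_B(zI+R_BD_B)^{-1}\mathbf 1 .$$
If $B$ has halves $B'$ and $B''$, then the lower left block of $R_B$ is $2^{-j}\mathbf 1\mathbf 1^T$. Forward substitution therefore gives
$$G_{\{i\}}=\frac z{z+d_i},\qquad G_B=\frac{1+G_{B'}}2\cdot\frac{1+G_{B''}}2 .$$
With $G=G_{\{1,\dots,l\}}$, we have $Q=(1+lG)/N$.

*Growth at $z=-2$.* Here $G_{\{i\}}\ge e^{d_i/2}$. The function $u\mapsto\ln\frac{1+e^u}2$ is convex and increasing. By Jensen's inequality, the geometric mean of the $G_B(-2)$ at level $j$ is at least $1+\varphi_j$, where
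$$\varphi_0=10/m,\qquad\varphi_{j+1}=\varphi_j+\varphi_j^2/4 .$$
Since $1/\varphi_{j+1}=1/\varphi_j-1/(4+\varphi_j)$, we have $\varphi_j>1$ for some $j\le m/2-4$. Six steps later the sequence exceeds $16$, and $\varphi_{j+1}/4\ge(\varphi_j/4)^2$ at every step. Thus
$$G(-2)\ge4\cdot4^{2^{m/2-2}}>4m^2 .$$

*An unstable eigenvalue.* The function $F(\zeta)=\zeta Q(1/\zeta)$ is holomorphic in the unit disc. It satisfies $F(0)=0$ and $|F(-\frac12)-1|\ge G(-2)/4>m^2$.

Suppose that $|F-1|\ge1/m$ throughout the disc. Then $\ln(m|F-1|)$ is nonnegative and harmonic, with value $\ln m$ at $0$. Harnack's inequality bounds its value at $-\frac12$ by $3\ln m$, a contradiction. So $|F(\zeta)-1|<1/m$ for some $0<|\zeta|<1$. For $\rho=1/F(\zeta)$, (15) shows that $1/\zeta$ is an eigenvalue.

Hence the open set $\mathcal O$ of those $\rho$ for which $|1/\rho-1|<1/m$ and $\Phi(\rho)$ has spectral radius greater than $1$ is nonempty.

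*A generic choice of $\rho$.* The eigenvalues with $|z|>1$ solve $\mathcal R(z)=\rho$, where $\mathcal R(z)=z/Q(z)$ is rational and $\mathcal R(z)/z\to1$ as $z\to\infty$. Take a disc in $\mathcal O$ containing no critical value of $\mathcal R$. On this disc the solutions are simple and form distinct nonconstant holomorphic branches.

If two branches had equal modulus on an open set, their ratio would be a constant $\vartheta\ne1$. Then $\mathcal R(\vartheta z)\equiv\mathcal R(z)$, which contradicts the behavior at infinity. So (a) holds on a nonempty open set.

For $k\ge1$, each of the last $l$ entries of $\phi_k$ is a monic polynomial of degree $k$ in $\rho$. The limit in (b) is the residue at $z_*$ of the resolvent in (15), so its last $l$ entries are nonzero multiples of those of $v(z_*)$. Each entry of $v$ is a nonzero rational function, and $\rho=\mathcal R(z_*)$. Thus (b) excludes only countably many $\rho$. ∎

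**Theorem 2.** *Let $\gamma>0$.*

*(i) Consider any network with $\Lambda<0$, and let $f(t,x)=\gamma\Gamma x$. If $\sigma\tau>\ln(1+\hat d)$, then (1)–(2) has an unbounded solution for every choice of $\alpha_i$ and $\beta$.*

*(ii) Let $\beta>0$, $l=2^m$ with $m\ge1$, and $\gamma\tau\ge20/m$. There is a connected network with $N=l+1$, $\Gamma=I_2$, $\Lambda<0$ and $\sigma\le2\gamma$ that has the following property. For every choice of gains $d_i\in(0,1]$, there are a linear time-invariant $f$ of norm at most $\gamma$ and thresholds $\alpha_i\in[\frac12,2]$ for which (1)–(2) has an unbounded solution.*

*Proof.* (i) Restrict all node states to an eigendirection of $\Gamma$ with eigenvalue $1$. Put $M=\gamma I+cA$ and $\Theta=e^{\tau M}-\operatorname{diag}(d_1,\dots,d_l,0,\dots,0)$.

Suppose $\Theta\le I$. Then $e^{\tau M}\le I+\hat dP$. The logarithm is operator monotone [13, Chapter V], so $\tau M\le\ln(1+\hat d)P$. By (5), this contradicts the hypothesis. Hence $z:=\lambda_{\max}(\Theta)>1$.

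The matrix $\Theta$ is block diagonal over the connected components, with positive off-diagonal entries in each block. So $z$ has an eigenvector $h$ that is positive on one component and zero elsewhere. Scale $h$ so that $h_i^2\ge\alpha_i$ at the pinned nodes of that component, and take $x(0)=h$. By induction, these nodes fire at every time $k\tau$, and $x(k\tau)=z^kh$.

(ii) **The network.** For $1\le j\le m$, let $\Pi_j$ average over each dyadic block of level $j$ and leave node $N$ unchanged. Let $\Pi_{m+1}$ average over all $N$ nodes, and let $\Pi_0=I$. Then $\Pi_j\Pi_{j'}=\Pi_{\max\{j,j'\}}$. For small $\epsilon>0$, take $c=1$ and
$$A=\sum_{j=1}^{m+1}\epsilon^{2j-2m-3}(\Pi_j-I).$$
This is the coupling matrix of a connected network, and $A\le\epsilon^{-1}(\Pi_{m+1}-I)$. The form $\gamma I-2\gamma P$ is negative on $\mathbf 1$. Hence $\gamma I+A<2\gamma P$ for small $\epsilon$, which gives $\Lambda<0$ and $\sigma\le2\gamma$.

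Suppose first that the mean gain is at most $20/m$. Then $\mathbf 1^T\Theta\mathbf 1\ge Ne^{\gamma\tau}-l\gamma\tau>N$, so $\lambda_{\max}(\Theta)>1$. The last paragraph of (i) applies, with $f(x)=\gamma x$ and $\alpha_i=1$.

It remains to treat the compact set $\mathcal K$ of vectors $d\in[0,1]^l$ with mean at least $20/m$. Fix $d\in\mathcal K$ and take $\rho$ from Lemma 4. Write $\rho=e^{\lambda\tau}$ with $|\lambda|\tau\le2/m$, so that $|\lambda|\le\gamma$. Identify $\mathbb R^2$ with $\mathbb C$ and let $f(x)=\lambda x$.

**The first events.** Define
$$s_1=\epsilon^{3/2},\qquad s_{i+1}-s_i=\epsilon^{2m+2-2j(i,i+1)}\quad(i<l).$$
Then $s_i=\epsilon^{3/2}+O(\epsilon^2)$. Start from $x_N(0)=N$ and $x_i(0)=0$ for $i\le l$. Until the first impulse, every pinned node has the state $e^{\lambda t}(1-e^{-t/\epsilon})$.

For small $\epsilon$, the function $e^{\beta t}V_i(t)$ is strictly increasing on $[0,s_l]$. Choose $\alpha_i=e^{\beta s_i}V_i(s_i)$. Then node $i$ first fires at time $s_i$, and $\alpha_i=\epsilon(1+o(1))$.

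**The period map.** Suppose for the moment that node $i$ is sampled at all times $s_i+k\tau$. We check below that (2) produces exactly this schedule.

Just before time $s_1+(k+1)\tau$, record the state $x\in\mathbb C^N$ and the pending samples $\xi=(x_i(s_i+k\tau))_{i\le l}$. This pair equals $\Psi^k\phi$, where the linear map $\Psi=\Psi(\epsilon,d)$ describes one period. The initial pair $\phi=\phi(\epsilon)$ tends to $(\rho\mathbf 1,0)$ as $\epsilon\to0$.

The exponents were chosen so that, as $\epsilon\to0$,
$$e^{(s_{i+1}-s_i)(\lambda I+A)}\to\Pi_{j(i,i+1)},\qquad e^{(\tau-s_l+s_1)(\lambda I+A)}\to\rho\,\Pi_{m+1}.$$
Thus $\Psi$ extends continuously to $\epsilon=0$. In the limit, an impulse at node $i'\le i$ is acted on by $\Pi_{j(i,i')}$ before node $i$ is sampled. The $(i,i')$ entry of this matrix is $R_{ii'}$.

Consequently $\Psi(0,d)$ maps into the subspace of pairs $(a\mathbf 1,\xi)$, on which it acts by
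$$(a,\xi)\longmapsto\Big(\rho\big(a-\tfrac1N\mathbf 1^TD\xi\big),\ a\mathbf 1-RD\xi\Big).$$
This is $\Phi(\rho)$. The remaining eigenvalues of $\Psi(0,d)$ are zero.

**Verification of the schedule.** A simple, strictly dominant eigenvalue and its spectral projection depend continuously on the matrix. Keep $\lambda$ fixed. By Lemma 4(a), uniformly for $(\epsilon,d^\circ)$ near $(0,d)$,
$$\Psi(\epsilon,d^\circ)^k\phi(\epsilon)=z^k\big(\phi_\infty+O(\vartheta^k)\big),$$
where $0<\vartheta<1$, $|z|>1$, and $z$ and $\phi_\infty$ are continuous in $(\epsilon,d^\circ)$.

Use this expansion for large $k$, and continuity for the finitely many remaining $k$. By Lemma 4(b), there are a smaller neighborhood and a constant $c_0>0$ such that, on that neighborhood,
$$|x_i(s_i+k\tau)|\ge c_0|z|^k\qquad(i\le l,\ k\ge1).$$
Since $\alpha_i\to0$, every node is above its threshold after each of its impulses when $\epsilon$ is small. Hence (2) generates the assumed schedule, and the solution is unbounded.

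Finitely many of these neighborhoods of gain vectors cover $\mathcal K$, so one $\epsilon$ works for all gains. Finally, multiply the initial state by $\epsilon^{-1/2}$ and the $\alpha_i$ by $\epsilon^{-1}$. This preserves the event times and makes every $\alpha_i$ as close to $1$ as desired. ∎

To combine the two theorems, fix $\gamma>0$ and a network with $\Gamma=I$ and $\Lambda<0$. For given gains, call a delay *admissible* if the origin is globally asymptotically stable for all $\alpha_i,\beta>0$ and every $f$ satisfying Assumption 1 with $L=\gamma$. Let $\tau^*(d)$ be the supremum of those $\bar\tau\ge0$ for which every delay in $(0,\bar\tau]$ is admissible. The *delay margin* is $\tau^*=\sup_{d\in(0,1]^l}\tau^*(d)$.

**Corollary 1.** *In this setting, for a common gain $d\in(0,1]$,*
$$\frac d\sigma\big(1-75\,d\log_2(2l)\big)\le\tau^*(d)\le\frac{\ln(1+d)}\sigma .$$
*Moreover,*
$$\frac1{300\,\sigma\log_2(2l)}\le\tau^*\le\frac{\ln2}\sigma .$$
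*For $n=2$ and every power of two $l\ge2$, some such network has $\tau^*\le40/(\sigma\log_2l)$.*

*Proof.* Assumption 2 holds automatically, $\chi=1$, and $L\le\sigma$. For a common gain, $(\mathrm B_0)$ therefore holds when $\sigma\tau(1+24d)<d(1-51bd)$. This gives the first lower bound, and $d=1/(150b)$ gives the second. The upper bounds follow from Theorem 2(i). The last statement is Theorem 2(ii) with $\tau=20/(\gamma m)$. ∎

Corollary 1 also gives a rule for choosing the pinned nodes when $\Gamma=I$: among the sets of size $l$ with $\Lambda<0$, minimize $\sigma$. The resulting delay margin is within a factor $208\log_2(2l)$ of the best margin among these sets.

## 4. Numerical Examples

The values below come from evaluating the bounds directly. No simulation is involved.

**The Chua network of [8].** Here $N=8$, $l=3$, $\Gamma=I_3$ and
$$f(x)=Bx+0.84\,\big(|x_1+1|-|x_1-1|\big)e_1,\qquad B=\begin{bmatrix}-0.48&2.4&0\\1&-1&1\\0&-2.7&0\end{bmatrix},$$
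where $x_1$ is the first coordinate of $x$ and $e_1=(1,0,0)^T$. The coupling satisfies $cA_{11}=-7.5I$ and $cA_{12}=1.5\,\mathbf 1\mathbf 1^T$. The largest eigenvalue of $cA_{22}$ is $-4.5$, with eigenvector $\mathbf 1$.

Differences of $f$ have the form $(B+se_1e_1^T)(x-x')$ with $0\le s\le1.68$. The Frobenius norm shows that we may take $L=4.2$, and Sylvester's criterion shows that we may take $\gamma=2.21$. Then $q_0<22.24$ and $\sigma\approx9.448$. For a common gain $d$, criterion $(\mathrm A_0)$ holds if $\tau(26.44/d+17.29)<1$.

| Gain $d$ | Globally stable by Theorem 1 | Unbounded solutions for $f(x)=\gamma x$ by Theorem 2 |
|---|---|---|
| 0.45 | $\tau\le0.0131$ | $\tau\ge0.040$ |
| 0.94 | $\tau\le0.0220$ | $\tau\ge0.071$ |
| 1 | $\tau\le0.0228$ | $\tau\ge0.074$ |

The delay reported in [8] is about $0.0042$, with $d=0.94$ and restricted initial states. The improvement is not due to our choice of $L$ and $\gamma$. With these constants $\bar q>82.7$, so (14) limits the criterion of [8] to $\tau<0.005$.

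A simulation in [8] with $d=0.45$ and $\tau=0.010$ fails to converge, because there a node left above its threshold generates no further events. Under rule (2) such a node fires again, and the first row of the table shows that every solution converges.

**Complete graphs.** Take unit weights, $N=2l\ge4$, $\Gamma=I$ and $c=L=\gamma=1$. Then $\sigma=(2l-1)/(l-1)\le3$ and $\bar q\ge2l^2$. By (14), the criterion of [8] requires $\tau\le1/(4l^2)$. Criterion $(\mathrm A_0)$ allows delays of order $1/l$. Criterion $(\mathrm B_0)$, with $d=1/(150b)$, allows every $\tau<1/(900\log_2(2l))$, and this remains true for all $c\ge1$.

## 5. Conclusion

For undirected networks with Lipschitz nodes and gains in $(0,1]$, the conditions of [8] give global asymptotic stability, and so do two explicit criteria that do not involve the thresholds. For identity inner coupling, the robust delay margin is determined by $\sigma$ up to a factor logarithmic in the number of pinned nodes. Asynchronous firing makes this factor unavoidable in the worst case.

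The constants in $(\mathrm B_r)$ have not been optimized, so $(\mathrm A_r)$ is usually the better test on small networks. The proof of Theorem 2(ii) uses widely separated weights and slightly unequal thresholds. We do not know whether the logarithm is still necessary when all thresholds are exactly equal. Time-varying delays and directed coupling are also not covered here.
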